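# Heavy-Tailed Linear Bandits with Superpolynomially Many Actions: Sharp Regret and a Second Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear bandit with $N$ actions in the $d$-dimensional unit ball, whose rewards have centered $p$-th moments at most one, $p\in(1,2]$. Put $q=p/(p-1)$. The minimax regret is known up to constants when $N\le d^B$, with constants depending on $B$ and $p$. We extend this characterization to all $N\le e^{\sqrt d}$. For $d^{6q}\le N\le e^{\sqrt d}$, the regret over $T$ rounds is $\Theta(\min\{T,\sqrt{d/q}\,(\log N)^{1/q}T^{1/p}\})$ with absolute constants, so the dependence on $p$ is also sharp. We then show that the range is essentially maximal. For every $p<2$, a new algorithm beats this rate once $\log N$ exceeds $\sqrt d$ by a polylogarithmic factor. For $p\le5/4$, the regret stops growing with $N$ at that point, up to powers of $\log d$, which determines it for every $N$. The lower bound counts weighted histories on a random code. The algorithm searches for a design under which the truncation bias is nearly uncorrelated with the features.

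## 1 Introduction

In a linear bandit, one parameter determines the mean rewards of all actions. A learner can therefore handle action sets far too large to sample exhaustively, and the size of the set typically enters the regret through its logarithm. Large sets arise naturally when an action is a subset, a path, or an assignment. Heavy-tailed rewards complicate this picture. Robust estimators are biased, and extrapolating from sampled actions to unsampled ones can magnify the bias by $\sqrt d$.

We study the model of Anonymous (2026). The learner knows a set $\mathcal A\subset B_2^d$ of $N$ actions. Each pull of $a$ returns a fresh draw $Y$ from a fixed law $P_a$ with

$$\mu(a):=\mathbb E_{P_a}Y=a^\top\theta,\qquad \mathbb E_{P_a}|Y-\mu(a)|^p\le1, \tag{1.1}$$

where $\theta\in B_2^d$ is unknown and $1<p\le2$. Let $\mathfrak R_T(\mathcal A)$ be the minimax expected pseudo-regret over $T$ rounds. Let $\mathfrak R_T(d,N,p)$ be its supremum over all sets of $N$ actions. With $q=p/(p-1)$, define

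$$F(d,N)=\sqrt d\,\big[\log(1+N/d^{q/2})\big]^{1/q}.$$

Theorem 3.1 of Anonymous (2026) states that, for fixed $B>0$, $d\ge d_0(p,B)$, $2\le N\le d^B$ and $T\ge1$,

$$c_{p,B}\min\{T,F(d,N)T^{1/p}\}\le\mathfrak R_T(d,N,p)\le C_p\min\{T,F(d,N)T^{1/p}\}. \tag{1.2}$$

The upper bound holds for all $N$. The lower bound uses unit vectors with pairwise inner products $O(d^{-1/2})$, and there can be only polynomially many such vectors. That paper leaves larger cardinalities open:

> *For how many actions does $F(d,N)$ describe the minimax regret, and what happens after that?*

We locate the boundary at $\log N\approx\sqrt d$.

- **The rate persists up to $N=e^{\sqrt d}$.** We prove (1.2) on this entire range, with no parameter $B$. The new lower bound exceeds the previous ones by as much as a power of $d$ when $p<2$.
- **The dependence on $p$ is determined.** For $d^{6q}\le N\le e^{\sqrt d}$, our upper and lower bounds agree up to absolute constants. The dimension factor is $\sqrt{d/q}$.
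- **The rate fails beyond this range for every $p<2$.** We give a smaller upper bound on every action set. For $p\le5/4$, it matches our lower bound up to powers of $\log d$ for all $N>e^{\sqrt d}$.

**Organization.** After related work in Section 2, Section 3 states the results. Section 4 proves the lower bound and Section 5 the matching upper bound. Section 6 treats larger action sets. Appendices A–C prove the supporting lemmas.

## 2 Related Work

Bubeck et al. (2013) introduced robust mean estimation into heavy-tailed bandits. Medina & Yang (2016), Shao et al. (2018), and Xue et al. (2020) developed the linear case. Tajdini et al. (2025) obtained regret $\widetilde O(\sqrt d\min\{\log N,d\}^{1/q}T^{1/p})$ using per-action robust estimates in the style of Camilleri et al. (2021). They also proved a lower bound of order $(d\log N/\log d)^{1/q}T^{1/p}$ for $d\le N\le2^{\lfloor d/4\rfloor}$ and $T\ge(4d)^q$. Zhao et al. (2025) achieved $O_p(\sqrt d(\log N)^{1/q}T^{1/p})$ without further logarithms. Sharp rates are also known for weak-moment regression with i.i.d. covariates (Tajdini et al., 2026) and for adversarial bandits with expert advice (Chase et al., 2025). Neither determines the regret in (1.1).

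The closest work is Anonymous (2026). We borrow its idea of carrying small and large means through separate rare channels, and replace its coherence condition and list-Fano argument. Nearly orthogonal vectors also underlie the $\sqrt d$ amplification of bias in misspecified linear bandits (Lattimore et al., 2020). Our code uses the standard net proof of restricted isometry (Baraniuk et al., 2008).

Section 5 combines two known tools. The confidence schedule for elimination is that of Wang (2026). The tensor-power design is the argument of Barvinok (2001), closely related to the bound of Latała & Nayar (2019) on summing norms. Section 6 uses stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022), the selection identity of Price (1970), the integration by parts behind the van Trees inequality (Gill & Levit, 1995), and randomized telescoping (Rhee & Glynn, 2015). To our knowledge, their use to cancel truncation bias is new.

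## 3 Main Result

### 3.1 Setting and Notation

Policies may be randomized and know $\mathcal A$, $p$ and $T$. Constants $c,C$ are absolute, while $c_p,C_p$ depend only on $p$. Under (1.1), $|\mu(a)|\le1$ and $\|Y\|_p\le2$. We use two standard facts.

**(F1) Truncation.** Suppose $\|W\|_p\le A$ and $0<\tau\le A$. Choose $B$ with $A^pB^{1-p}=\tau$. Then $W\mathbf 1\{|W|\le B\}$ has bias at most $\tau$ and second moment at most $A^pB^{2-p}=A^q\tau^{2-q}$. Take $\tau=\varepsilon/2$ and use a median of means. This estimates $\mathbb EW$ within $\varepsilon\le A$, with failure probability $\delta\le1/2$, from $C(2A/\varepsilon)^q\log(1/\delta)$ samples.

**(F2) Optimal design** (Kiefer & Wolfowitz, 1960). A finite set spanning at most $D$ dimensions carries a distribution whose second-moment matrix $H_0$ is invertible on the span and satisfies $a^\top H_0^{-1}a\le D$ on the set.

### 3.2 The Minimax Rate

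**Theorem 3.1 (Matching bounds with absolute constants).** *There are absolute constants $c,C,d_0$ such that, for all $1<p\le2$, $d\ge d_0$, $d^{6q}\le N\le e^{\sqrt d}$ and $T\ge1$,*

$$c\le\frac{\mathfrak R_T(d,N,p)}{\min\{T,\ \sqrt{d/q}\,(\log N)^{1/q}T^{1/p}\}}\le C. \tag{3.1}$$

*The lower bound is attained on one set of $N$ unit vectors for all $T$.*

For $N\ge d^{6q}$, we have $\frac{11}{12}\log N\le\log(1+N/d^{q/2})\le\log N$. Using (1.2) with $B=6q$ for the remaining $N$ gives the following.

**Corollary 3.2.** *For $d\ge d_0(p)$, $2\le N\le e^{\sqrt d}$ and $T\ge1$,*

$$c_p\min\{T,F(d,N)T^{1/p}\}\le\mathfrak R_T(d,N,p)\le C_p\min\{T,F(d,N)T^{1/p}\}.$$

**Theorem 3.3 (Beyond $e^{\sqrt d}$ actions).** *Let $d\ge d_0(p)$, $N>e^{\sqrt d}$ and $T\ge1$. Put*

$$\kappa=\frac{\min\{\log N,d\}}{\sqrt d},\qquad\gamma=\max\Big\{0,\frac{5-q}3\Big\}.$$

*Then*

$$c_p\min\{T,d^{\frac12+\frac1{2q}}T^{1/p}\}\le\mathfrak R_T(d,N,p)\le C_p\min\{T,(\log d)^9\kappa^{\gamma/q}d^{\frac12+\frac1{2q}}T^{1/p}\}. \tag{3.2}$$

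**Scope of the theorems.** For $p\le5/4$, we have $\gamma=0$, so Corollary 3.2 and Theorem 3.3 determine the regret for all $N$ and $T$ up to powers of $\log d$. For $p>5/4$ and $\log N\gg\sqrt d$, the bounds in (3.2) do not match. We make no claim of computational efficiency.

### 3.3 Comparison with Previous Bounds

The table lists the factors multiplying $T^{1/p}$ for fixed $p$ and long horizons. The last row suppresses logarithms. The previous lower factor is

$$G=\max\{\sqrt d(\log d)^{1/q},\ (d\min\{\log N,d\}/\log d)^{1/q}\}.$$

| Range | Previous lower | Previous upper | This paper |
|---|---|---|---|
| $d^{6q}\le N\le e^{\sqrt d}$, all $p$ | $G$ | $\sqrt d(\log N)^{1/q}$ | $\Theta(\sqrt{d/q}\,(\log N)^{1/q})$ |
| $N>e^{\sqrt d}$, $p\le5/4$ | $\sqrt d$ | $\sqrt d\min\{\log N,d\}^{1/q}$ | $\widetilde\Theta(d^{1/2+1/(2q)})$ |

**Below the transition, the lower bound was loose.** At $N\approx e^{\sqrt d}$ and $p\le3/2$, we improve it by a factor of order $(\sqrt d/\log d)^{1/q}$.

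**Above the transition, the upper bound was loose too.** There $F(d,N)\ge c\,\kappa^{1/q}d^{1/2+1/(2q)}$, and $\gamma<1$ whenever $p<2$. Hence (3.2) is $o(F(d,N)T^{1/p})$ as $d\to\infty$, once $\log N\ge\sqrt d(\log d)^{C_p}$. The range of $\log N$ in Corollary 3.2 is therefore optimal up to a power of $\log d$.

## 4 Lower Bound: Counting Weighted Histories

In a superpolynomial code, some inner products are much larger than $d^{-1/2}$, and the corresponding actions are unusually informative. We let the learner observe such values but charge each one its square. There are few histories of small total charge. On a suitable code, every history of large charge is compatible with very few parameters.

### 4.1 A Lower Bound from a Tail Condition

**Theorem 4.1.** *Let $d\ge1024$, and let $v_1,\dots,v_n\in\mathbb R^d$ be unit vectors with $|v_i^\top v_j|\le1/2$ for $i\ne j$. Let $s\ge1$ be an integer with $e^s\ge10^3sd^{q/2}$ and $n\ge e^{3s}$. Suppose that every $S\subset[n]$ with $|S|\le s$ satisfies*

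$$\#\Big\{u:\sum_{i\in S}(v_i^\top v_u)^2\ge\frac{1024\,s}d\Big\}\le3e^{-3s}n. \tag{4.1}$$

*Then, for all $T\ge1$,*

$$\mathfrak R_T(\{v_1,\dots,v_n\})\ge c\min\{T,\sqrt{d/q}\,s^{1/q}T^{1/p}\}.$$

### 4.2 An Admissible Hard Family

Put $A_q=1+2\sum_{j\ge1}j^qe^{-j^2}$. Since $j^qe^{-j^2/2}\le q^{q/2}$, we have $A_q\le3q^{q/2}$. Set

$$\rho=\min\Big\{\frac14,\frac{\sqrt d}{128}\Big(\frac s{A_qT}\Big)^{1/q}\Big\},\qquad\sigma=\frac{32\rho}{\sqrt d},\qquad r=(4\sigma)^q.$$

Then $r\le1$ and $A_qrT\le s$.

Draw $U$ uniformly from $[n]$ and let $\theta=\rho v_U$. Action $i$ has mean $\sigma X_i$, where $X_i=\sqrt d\,v_i^\top v_U/32$. Let $\omega_i$ be $X_i$ rounded toward zero to an integer.

Take independent uniform variables $G_t,G_t',G_t''$ on $[0,1]$. A pull of $i$ at round $t$ returns

$$Y_t=\frac{\sigma\omega_i}{r|\omega_i|^q}\mathbf 1\{G_t\le r|\omega_i|^q\}+\frac\sigma r\,\varepsilon_t\mathbf 1\{G_t'\le r\}. \tag{4.2}$$

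The first term is zero when $\omega_i=0$. The sign $\varepsilon_t\in\{\pm1\}$ is generated from $G_t''$ and has mean $X_i-\omega_i$.

Because $r|\omega_i|^q\le(4\rho)^q\le1$, the mean of (4.2) is exactly $\sigma X_i$. Each term has $p$-th moment at most $\sigma^pr^{1-p}=4^{-p}$. Thus $\|Y_t\|_p\le1/2$, and (1.1) holds. Every action other than $U$ has gap at least $\rho/2$.

### 4.3 Proof of Theorem 4.1

Fix a policy and write $I_t$ for its choice at round $t$. Let $\mathcal W$ consist of its seed and all the uniform variables. Given $\mathcal W$, the index $U$ is uniform and determines the whole interaction.

Call round $t$ an *alarm* if the first term of (4.2) is nonzero, and this is the first such round for action $I_t$. The *record* lists the alarm rounds with their values $\omega_{I_t}$, and the signs $\varepsilon_t$ at rounds with $G_t'\le r$. Its *weight* is the sum of $\omega_{I_t}^2$ over alarms.

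**The record determines the history.** Given $\mathcal W$, the record before round $t$ determines $I_1,\dots,I_t$. This follows by induction. The second term of each reward is read from the record. If the chosen action has a current or earlier alarm, its $\omega$ is recorded, and the first term is computed from $G_t$. Otherwise the first term is zero.

**There are few light records.** Let $\mathcal R$ be the set of all assignments of

- a sign to each round with $G_t'\le r$, and
- an integer $w_t$ to each round, with $w_t=0$ or $G_t\le r|w_t|^q$,

such that $\sum_{t\le T}w_t^2<s$. This set depends only on $\mathcal W$. Every record of weight below $s$ is an initial segment of a member of $\mathcal R$. Since $\mathbf 1\{\sum w_t^2<s\}\le e^{s-\sum w_t^2}$,

$$|\mathcal R|\le e^s\prod_{t\le T}\big(1+\mathbf 1\{G_t'\le r\}\big)\Big(1+\sum_{j\ne0}e^{-j^2}\mathbf 1\{G_t\le r|j|^q\}\Big).$$

Independence gives $\mathbb E|\mathcal R|\le e^{s+A_qrT}\le e^{2s}$.

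All alarms lie in $\mathcal T=\{t\le T:G_t\le rd^{q/2}\}$, and $\mathbb E|\mathcal T|\le sd^{q/2}$. By Markov's inequality, with probability at least $3/4$,

$$|\mathcal R|\le8e^{2s},\qquad|\mathcal T|\le8sd^{q/2}. \tag{4.3}$$

Fix $\mathcal W$ satisfying (4.3).

**Heavy records are unlikely.** Suppose the weight first reaches or exceeds $s$ at round $t$. There are at most $|\mathcal T||\mathcal R|$ possibilities for $t$ together with the preceding record. Each possibility determines the set $S$ of actions with alarms up to and including round $t$. Alarms involve distinct actions, and each has weight at least one. Hence $|S|\le s$ and $\sum_{i\in S}X_i^2\ge s$. By (4.1), the conditional probability that the weight ever reaches $s$ is at most

$$3e^{-3s}|\mathcal T||\mathcal R|\le192\,sd^{q/2}e^{-s}\le0.192.$$

**Light records rarely identify $U$.** Fix $t$. If the weight stays below $s$, then $I_t$ belongs to a set of at most $|\mathcal R|$ indices determined by $\mathcal W$. This set contains $U$ with probability at most $8e^{2s}/n\le0.008$.

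Altogether, $\Pr(I_t=U)\le1/4+0.2<1/2$ for every $t$. The regret averaged over $U$ is therefore at least $\rho T/4$. Since $A_q^{1/q}\le2\sqrt q$, the theorem follows. □

### 4.4 Codes with up to $e^{\sqrt d}$ Words

**Lemma 4.2.** *Let $d$ exceed an absolute constant, let $d^{6q}\le n\le e^{\sqrt d}$, and put $s=\lfloor(\log n)/6\rfloor$. Then some $v_1,\dots,v_n$ satisfy all the hypotheses of Theorem 4.1.*

Appendix A proves this with random sign vectors. The threshold $\sqrt d$ arises because a union bound over $n^s$ subsets needs $s\log n=O(d)$.

Taking $n=N$ proves the lower bound in Theorem 3.1. For Theorem 3.3, take $n=\lfloor e^{\sqrt d}\rfloor$ and add $N-n$ distinct actions $\alpha v_1$ with $0<\alpha<1$. Give $\alpha v_1$ the reward of $v_1$ multiplied by $\alpha$. A pull of this action can be simulated by pulling $v_1$, and its gap is at least $\rho/2$ unless $U=1$. The bound $\Pr(I_t=U)<1/2$, applied to the simulating policy, again gives regret at least $\rho T/4$.

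## 5 A Matching Upper Bound via Tensor Designs

Say that $\mathcal A$ has *estimation cost* $\Gamma\ge1$ if the following holds. For every $\mathcal B\subset\mathcal A$ with $|\mathcal B|\le e^{4d}$ and every $\Delta\in(0,1]$, some procedure makes at most $\Gamma\Delta^{-q}$ pulls, all in $\mathcal B$. On every instance, it estimates all means on $\mathcal B$ within $\Delta$ with probability at least $3/4$.

**Lemma 5.1 (From estimation to regret).** *If $\mathcal A$ has estimation cost $\Gamma$, then $\mathfrak R_T(\mathcal A)\le C\min\{T,\Gamma^{1/q}T^{1/p}\}$.*

The proof, by phased elimination, is in Appendix B.

**Proposition 5.2.** *For any finite set $\mathcal B$ of actions and $\Delta\in(0,1]$, all means on $\mathcal B$ can be estimated within $\Delta$, with probability at least $9/10$, using at most*

$$\big(C\sqrt{1+d/q}\,/\Delta\big)^q\log(2|\mathcal B|)$$

*pulls in $\mathcal B$.*

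*Proof.* Let $j=\lfloor q/2\rfloor\ge q/4$. The tensors $a^{\otimes j}$ span at most $\binom{d+j-1}j\le(e(1+d/j))^j$ dimensions. Apply (F2) to them. By Cauchy–Schwarz, the resulting distribution $\xi$ on $\mathcal B$ satisfies, for all $a'\in\mathcal B$ and $y\in\mathbb R^d$,

$$|y^\top a'|\le K\|y^\top a\|_{L_{2j}(\xi)}\le K\|y^\top a\|_{L_q(\xi)},\qquad K=\sqrt{e(1+4d/q)}.$$

So evaluation at $a'$ is a functional of norm at most $K$ on the linear functions in $L_q(\xi)$. By Hahn–Banach, there is a function $w_{a'}$ with $\|w_{a'}\|_{L_p(\xi)}\le K$ and $\mathbb E_\xi[w_{a'}(a)a]=a'$.

Pull $a\sim\xi$. The variable $w_{a'}(a)Y$ has mean $\mu(a')$ and $L_p$ norm at most $2K$. Apply (F1) for each $a'$ to the same pulls, with $\delta=1/(10|\mathcal B|)$. □

In the range of Theorem 3.1, we have $q\le d$. Lemma 5.1 and Proposition 5.2 give its upper bound, which completes its proof.

## 6 A Smaller Upper Bound via Bias Ascent

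Proposition 5.2 pays for bias of order $\Delta/\sqrt d$ in all of its samples. Truncating more aggressively would lower the variance but enlarge the bias. Stationarity offers a way out, because the bias is then a fixed bounded function of the action. We repeatedly move the design toward actions with larger bias. The average bias cannot rise indefinitely, and when it stops rising, the bias is nearly uncorrelated with the features.

Throughout this section, $d$ is sufficiently large and $\ell=\lceil\log_2d\rceil$.

### 6.1 Measuring the Bias

Fix $\epsilon>0$ and $L=2^J$ with $J\ge1$ and $\tau:=L\epsilon\le1$. By (F1), the truncated reward $\bar Y$ satisfies

$$b(a):=\mathbb E_{P_a}\bar Y-\mu(a)\in[-\tau,\tau],\qquad\mathbb E_{P_a}\bar Y^2\le V:=2^q\tau^{2-q}. \tag{6.1}$$

**Lemma 6.1 (Bias test).** *There is a routine that pulls a given action $a$ at most $C_pJ\epsilon^{-q}/L$ times in expectation and returns $\chi\in[-1,1]$. The mean $g(a)=\mathbb E\chi$ satisfies $|3\tau g(a)-b(a)|\le5\epsilon$.*

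The proof is in Appendix C.1.

### 6.2 The Algorithm

Let $S$ be the image of a finite set of actions under an invertible linear map. We identify each $x\in S$ with its action. Fix $h,\lambda>0$, and set $R=L^2$ and $n=\lceil1/(h\lambda)\rceil$. For a distribution $\pi$ on $S$, define

$$\pi_z(x)=\pi(x)\exp\big(z^\top x-h\|x\|^2/2-A(z)\big),$$

where $A(z)$ normalizes. This is the posterior of $X\sim\pi$ given $z\sim\mathcal N(hX,hI)$.

**Algorithm 1 (Bias Ascent).** Draw $(i^*,t^*)$ uniformly from $[R]\times\{0,\dots,n-1\}$. Start with $\pi$ uniform on $S$. In each epoch $i=1,\dots,R$:

1. Let $Q_0$ be the law of $z\sim\mathcal N(hX,hI)$ with $X\sim\pi$.
2. For $t=0,\dots,n-1$:
   - If $(i,t)=(i^*,t^*)$, return $(\pi,Q_t)$.
   - Draw $z\sim Q_t$ and $x\sim\pi_z$. Run the bias test at $x$, and accept with probability $(2+\chi)/4$. Repeat with fresh $z$ and $x$ until a point $x_{t+1}$ is accepted.
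   - Set $Q_{t+1}(dz)\propto\pi_z(x_{t+1})Q_t(dz)$.
3. Draw $z\sim Q_n$ and replace $\pi$ by $\pi_z$.

The algorithm runs at most $4Rn$ bias tests in expectation. Its output $(\pi,Q)$ is a design that can be sampled without further tests: draw $z\sim Q$ and then $x\sim\pi_z$.

Let $\bar x_z$ be the mean of $\pi_z$, and let $\Sigma=\mathbb E_Q\operatorname{Cov}_{\pi_z}(x)$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$. Under the design, the vector $w=P\Sigma^\dagger(x-\bar x_z)$ satisfies

$$\mathbb E[wx^\top]=P,\qquad\mathbb E[ww^\top]\preceq I/\lambda. \tag{6.2}$$

### 6.3 Why the Bias Cancels

Let $\beta=\mathbb E[w\,b(x)]$, with the expectation taken under the returned design. For an arbitrary design, (6.2) gives only $\|\beta\|^2\le\tau^2/\lambda$. The next lemma replaces $\tau$ by $\epsilon$.

**Lemma 6.2 (Decorrelation).** *Over the randomness of Algorithm 1, $\mathbb E\|\beta\|^2\le C\epsilon^2/\lambda$.*

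*Proof.* Imagine running all $R$ epochs. Within an epoch, put $G(z)=\mathbb E_{\pi_z}g$ and $\Psi_t=\mathbb E_{Q_t}G\in[-1,1]$.

The proposal law is $\bar\pi(x)=\mathbb E_{Q_t}\pi_z(x)$. The accepted point therefore has law $\bar\pi(x)(2+g(x))/(2+\Psi_t)$. If $x$ is accepted, then $\Psi_{t+1}=\mathbb E_{Q_t}[G(z)\pi_z(x)]/\bar\pi(x)$. Summing over $x$ gives

$$\mathbb E[\Psi_{t+1}\mid\text{past}]=\frac{\mathbb E_{Q_t}[G(2+G)]}{2+\Psi_t}=\Psi_t+\frac{\operatorname{Var}_{Q_t}G}{2+\Psi_t}.$$

At the start of an epoch, $\Psi_0=\mathbb E_\pi g$. So step 3 preserves $\Psi$ in expectation. The total increase of $\Psi$ is at most two, and the denominators are at most three. At the uniformly chosen stopping position,

$$\mathbb E\operatorname{Var}_QG\le\frac6{Rn}. \tag{6.3}$$

The density of $Q=Q_t$ is proportional to $e^{-\Phi}$, where

$$\Phi(z)=\frac{\|z\|^2}{2h}+(t-1)A(z)-z^\top(x_1+\dots+x_t).$$

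The derivatives $\nabla A=\bar x_z$ and $\nabla^2A=\operatorname{Cov}_{\pi_z}(x)$ are bounded, so we may integrate by parts. For a fixed vector $y$, the function $\psi=y^\top\nabla\Phi$ satisfies

$$\mathbb E_Q\psi=0,\qquad\mathbb E_Q\psi^2=y^\top\big(I/h+(t-1)\Sigma\big)y,\qquad\mathbb E_Q[G\psi]=y^\top\mathbb E_Q\nabla G.$$

Also, $\nabla G(z)=\mathbb E_{\pi_z}[(x-\bar x_z)g(x)]$.

Take $y=\Sigma^\dagger Pv$ for a unit vector $v$. Then $\mathbb E_Q[G\psi]=v^\top\mathbb E[w\,g(x)]$, and $\mathbb E_Q\psi^2\le1/(h\lambda^2)+n/\lambda\le2n/\lambda$. Cauchy–Schwarz yields

$$\|\mathbb E[w\,g(x)]\|^2\le\frac{2n}\lambda\operatorname{Var}_QG.$$

By (6.3), the right side has mean at most $12/(R\lambda)$. Finally, $|b-3\tau g|\le5\epsilon$ and (6.2) give

$$\mathbb E\|\beta\|^2\le\frac{216\,\tau^2}{R\lambda}+\frac{50\,\epsilon^2}\lambda=\frac{266\,\epsilon^2}\lambda.\qquad\square$$

The design is useful only if $P$ has large rank. This is where a large number of actions helps the learner.

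**Lemma 6.3 (Rank).** *Let $\ell^9\sqrt d\le k\le4d$ and $L^3\le k/\sqrt d$. Let $\mathcal X\subset\mathbb R^d$ have at most $e^k$ points and diameter at most $2\sqrt d$. Suppose no subset of at most $e^{k/2}$ points is a $1$-net of $\mathcal X$. Then one can choose $\varrho\ge1$, $S\subset\mathcal X/\varrho$, $h>0$ and an integer $2\le m\le2d$, without any pulls, such that with $\lambda=1/(512\ell m)$:*

1. *$Rn\le C\ell^5L^4m/k$;*
2. *on every instance, Algorithm 1 gives $\operatorname{rank}P\ge m/2$ with probability at least $1-4e^{-k/2}$.*

Appendix C.2 proves this. Combining the resulting designs by least squares lets us halve the logarithm of the number of actions.

**Lemma 6.4 (Halving).** *Let $|\mathcal B|\le e^k$, $\ell^9\sqrt d\le k\le4d$ and $\epsilon\le d^{-1/2}$. There is a procedure that makes, in expectation, at most*

$$C_p\ell^7\sqrt d\,(k/\sqrt d)^\gamma\epsilon^{-q}$$

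*pulls in $\mathcal B$. With probability at least $1-2\ell^{-2}$, it returns a subset $\mathcal B'$ of size at most $e^{k/2}$, a map $f:\mathcal B\to\mathcal B'$, and estimates of all differences $\mu(a)-\mu(f(a))$ with error at most $C\ell^2\sqrt d\,\epsilon$.*

The proof is in Appendix C.3.

### 6.4 Proof of Theorem 3.3

Section 4.4 proved the lower bound. For the upper bound, fix $\Delta\in(0,1]$ and $\mathcal B\subset\mathcal A$ with $|\mathcal B|\le e^{4d}$. Put $\epsilon=\Delta/(\ell^4\sqrt d)$.

Start from $k=\min\{\log N,4d\}$. Apply Lemma 6.4 repeatedly, halving $k$ each time, until $k<\ell^9\sqrt d$. This takes at most $\ell$ stages. Estimate the means on the final set within $\Delta/2$ by Proposition 5.2, and recover the other means by adding the estimated differences.

The total error is at most $\Delta/2+C\ell^3\sqrt d\,\epsilon\le\Delta$. The expected number of pulls is at most

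$$C_p\ell^{9+4q}d^{(q+1)/2}\kappa^\gamma\Delta^{-q}.$$

Stop if a stage aborts or the count reaches ten times this bound. The overall failure probability is at most $2/\ell+1/10+1/10\le1/4$. Lemma 5.1 now gives (3.2), because $4+9/q\le9$. □

## 7 Conclusion

For $p<2$, the dependence on the number of actions has two transitions. At $N\approx d^{q/2}$, as Anonymous (2026) showed, polynomial growth gives way to growth like $(\log N)^{1/q}$. We showed that this second regime lasts until $\log N\approx\sqrt d$ and then ends. For $p\le5/4$, further actions cost at most a power of $\log d$. Our results do not settle whether that factor is needed, or the rate beyond the second transition for $5/4<p<2$.

## A The Random Code: Proof of Lemma 4.2

We have $s\le\sqrt d/6$, $e^s\ge d^q/e$ and $ne^{-3s}\ge\sqrt n$. Since $q\ge2$, the numerical hypotheses of Theorem 4.1 hold once $d$ exceeds an absolute constant.

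Draw $v_1,\dots,v_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the pairwise condition fails with probability at most $n^2e^{-d/8}$. It suffices to prove (4.1) for $|S|=s$. Let $V_S$ be the matrix with rows $v_i^\top$, $i\in S$.

**Operator norms.** For fixed unit vectors $x,y$, Hoeffding's inequality gives $\Pr(x^\top V_Sy>4)\le e^{-8d}$. The norm $\|V_S\|$ is at most twice the maximum of $x^\top V_Sy$ over $1/4$-nets of the two spheres. Such nets can be chosen with at most $9^{2d}$ pairs. There are at most $n^s\le e^d$ sets $S$. Hence, with probability at least $1-e^{-2d}$, all of them satisfy $\|V_S\|\le8$.

**Tail counts.** Condition on a matrix $V_S$ with $\|V_S\|\le8$, and take $u\notin S$. Let $\alpha=1/256$ and $\zeta\sim\mathcal N(0,I_s)$. Then

$$\mathbb Ee^{\alpha d\|V_Sv_u\|^2}=\mathbb Ee^{\sqrt{2\alpha d}\,\zeta^\top V_Sv_u}\le\mathbb Ee^{\alpha\|V_S^\top\zeta\|^2}=\det(I-2\alpha V_SV_S^\top)^{-1/2}\le e^{2\alpha s}.$$

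The last step uses $2\alpha\|V_S\|^2\le1/2$ and $\operatorname{tr}(V_SV_S^\top)=s$. Consequently,

$$\Pr(d\|V_Sv_u\|^2\ge1024s)\le e^{s/128-4s}\le e^{-3s}.$$

These events are conditionally independent over $u\notin S$. By Chernoff's bound, more than $2ne^{-3s}$ of them occur with probability at most $e^{-\sqrt n/3}$. The indices $u\in S$ add at most $s\le ne^{-3s}$ to the count.

The total failure probability is at most

$$e^{2\sqrt d-d/8}+e^{-2d}+e^{(\log n)^2-\sqrt n/3}.$$

Since $n\ge d^{12}$, this is below one for large $d$. □

## B Elimination: Proof of Lemma 5.1

Regret is always at most $2T$, which suffices when $T<2^q\Gamma$. Otherwise, let $J$ be the largest integer with $2^{Jq}\Gamma\le T$. Put $\Delta_j=2^{-j}$ and $\mathcal A_1=\mathcal A$. Phase $j=1,\dots,J$ has three steps.

1. Choose a maximal $1/16$-separated subset of $\mathcal A_j$ in the norm with unit ball $\operatorname{conv}(\mathcal A_j-\mathcal A_j)$. By a volume bound, this net has at most $33^d\le e^{4d}$ points.
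2. Run the estimation procedure on the net $n_j=12(J-j+1)+1$ times at accuracy $\Delta_j$, and take coordinatewise medians. Give each action the estimate of a nearest net point.
3. Let $\mathcal A_{j+1}$ contain the actions whose estimates are within $4\Delta_j$ of the largest.

After phase $J$, play any surviving action. Stop whenever the horizon is reached.

Say that phase $j$ *fails* if some median has error above $\Delta_j$. By Hoeffding's inequality, this has probability at most $e^{-n_j/8}\le4^{-(J-j+1)}$.

If no earlier phase has failed, then $\mathcal A_j$ contains an optimal action and all its gaps are at most $16\Delta_j$. This is clear for $j=1$. If it holds for $j$, passing to the net changes each mean by at most $\Delta_j$. A successful phase therefore has errors at most $2\Delta_j$. It keeps the optimum and leaves gaps at most $8\Delta_j=16\Delta_{j+1}$.

The sets are nested, so a first failure in phase $j$ costs at most $16T\Delta_j$ from that phase onward. The expected regret is at most

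$$\sum_{j\le J}16n_j\Gamma\Delta_j^{1-q}+\sum_{j\le J}16T\Delta_j4^{-(J-j+1)}+8T\Delta_J\le CT\Delta_J.$$

Here we used $\Gamma\Delta_j^{1-q}\le2^{-(J-j)}T\Delta_J$, which holds because $q\ge2$. Finally, $\Delta_J\le2(\Gamma/T)^{1/q}$. □

## C Bias Ascent: Remaining Proofs

### C.1 Proof of Lemma 6.1

The observable variable $\bar Y-Y$ has mean $b(a)$ and $L_p$ norm at most two. Put $\tau_j=2^{-j}\tau$ and $\hat b_0=0$. For $1\le j\le J$, let $\hat b_j$ be independent estimates of $b(a)$ from (F1), with accuracy $\tau_j$ and failure probability $4^{-J}$. Let $Z_j$ be $\hat b_j-\hat b_{j-1}$ clipped to $[-3\tau_j,3\tau_j]$.

The routine chooses $j\in[J]$ with probability $2^{-j}$. It computes only $\hat b_j$ and $\hat b_{j-1}$, and returns $Z_j/(3\tau_j)$. With the remaining probability, it returns zero. Thus $3\tau g(a)=\mathbb E\sum_jZ_j$.

All the estimates are accurate with probability at least $1-J4^{-J}\ge1-1/L$. On that event, no clipping occurs, and $\sum_jZ_j=\hat b_J$ is within $\epsilon$ of $b(a)$. In any case, $|\sum_jZ_j-b(a)|\le4\tau$. Hence $|3\tau g(a)-b(a)|\le5\epsilon$.

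The expected number of pulls is at most $C_pJ\sum_j2^{-j}\tau_j^{-q}\le C_pJ\epsilon^{-q}/L$. □

### C.2 Proof of Lemma 6.3

**A separated set of small diameter.** Let $\mathcal X_0$ be a maximal $1$-separated subset of $\mathcal X$. Let $\mathcal X_{j+1}$ be a maximal $2^{j+1}$-separated subset of $\mathcal X_j$. Then $|\mathcal X_0|>e^{k/2}$ and $|\mathcal X_\ell|=1$. So some $j$ has $|\mathcal X_j|\ge e^{k/(2\ell)}|\mathcal X_{j+1}|$.

Some ball of radius $2^{j+1}$ therefore contains at least $e^{k/(2\ell)}$ points of $\mathcal X_j$. Divide these points by $\varrho=2^{j+2}$. The resulting set $S_0$ is $1/4$-separated and has diameter at most one.

**Choosing the dimension.** Embed $\mathbb R^d$ in $\mathbb R^{2^\ell}$ and put $u=k/(8\ell^2)$. Call $j\in\{0,\dots,\ell\}$ *feasible* if at least $e^{k/(2\ell)-2uj}$ points of $S_0$ lie within squared distance $j/(256\ell)$ of some affine subspace of dimension $2^{\ell-j}$. The value $j=0$ is feasible.

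Take the largest feasible $j$, with point set $S$, subspace $W$ and dimension $m=2^{\ell-j}\le2d$. Then $|S|\ge e^{k/(4\ell)}$. The projections of $S$ onto $W$ are $1/8$-separated and have diameter at most one, so $|S|\le17^m$. Hence $m\ge k/(12\ell)\ge2$, and in particular $j<\ell$.

**Flat distributions are spread out.** Call a distribution $\pi$ on $S$ *flat* if its atoms are at most $e^u/|S|$. Let $E$ be any $m/2$-dimensional subspace of the direction space of $W$, with orthogonal projection $P_E$. Let $\bar x$ be the mean of a flat $\pi$.

Consider the points $x\in S$ with $\|P_E(x-\bar x)\|^2\le1/(256\ell)$. By Pythagoras, they lie within squared distance $(j+1)/(256\ell)$ of the $m/2$-dimensional affine space $\{v\in W:P_E(v-\bar x)=0\}$. Since $j+1$ is infeasible, there are at most $e^{-2u}|S|$ such points. Their mass is at most $e^{-u}\le1/2$. Therefore

$$\operatorname{tr}\big(P_E\operatorname{Cov}_\pi(x)\big)\ge\frac1{512\ell}. \tag{C.1}$$

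Call an output $(\pi,Q)$ *good* if $\pi_z$ is flat with $Q$-probability at least $1/2$. For a good output, (C.1) gives $\operatorname{tr}(P_E\Sigma)\ge1/(1024\ell)=\lambda m/2$ for every such $E$. If $\operatorname{rank}P<m/2$, we could choose $E\subset\ker P$, where this trace is strictly below $\lambda m/2$. So good outputs have $\operatorname{rank}P\ge m/2$.

**Calibration.** Set $h=u^2/(25kR)$. Then $1/(h\lambda)$ is an absolute multiple of $R\ell^5m/k$, and it is at least one because $m\ge k/(12\ell)$. This proves assertion 1. Using $m\le2d$ and $L^3\le k/\sqrt d$, we also get

$$Rn\le C\ell^5k(k/\sqrt d)^{-2/3}\le Ck/\ell\le k/4. \tag{C.2}$$

**The output is good.** Fix the stopping position $(i,t)$. The output is a function of the history of accepted points and end-of-epoch draws.

First consider the reference process with $g\equiv0$. By Bayes' rule, an epoch of this process can be generated in the opposite order: draw $z\sim Q_0$ first, and then draw the points independently from $\pi_z$. In that description, $Q_t$ is the conditional law of $z$ given the first $t$ points.

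Thus, if we draw $z\sim Q$ after stopping, $\pi_z$ is distributed as the posterior of a uniform $X\in S$ after $i$ independent $\mathcal N(hX,hI)$ observations. Its weights are proportional to

$$\exp\big(\sqrt{ih}\,\zeta^\top(x-X)-ih\|x-X\|^2/2\big),$$

where $\zeta$ is standard Gaussian and independent of $X$.

With probability at least $1-2e^{-k}$, every $x\in S$ has $|\zeta^\top(x-X)|\le2\sqrt k$. Any two log-weights then differ by at most

$$4\sqrt{Rhk}+Rh/2\le5\sqrt{Rhk}=u,$$

so $\pi_z$ is flat. By Markov's inequality, the reference output fails to be good with probability at most $4e^{-k}$.

In the true process, each accepted point has likelihood ratio $(2+g(x))/(2+\Psi_t)\le3$ relative to the reference process. The end-of-epoch draws have the same conditional laws in both. By (C.2), the true failure probability is at most $3^{k/4}\cdot4e^{-k}\le4e^{-k/2}$. □

### C.3 Proof of Lemma 6.4

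Let $L=2^J$ be the largest power of two with $L^3\le k/\sqrt d$. Then $2\le L\le\sqrt d$, so $\tau=L\epsilon\le1$. All matrices below act on the span of $\mathcal B$, which we may assume is nonzero.

We construct *probes*. Probe $i$ uses one pull to produce a vector $Z_i$ with

$$\mathbb EZ_i=D_i\theta+\beta_i,\qquad\mathbb EZ_iZ_i^\top\preceq(V/\lambda_i)I, \tag{C.3}$$

where $D_i$ and $\lambda_i$ are known.

**The initial probe.** Take the design from (F2), with matrix $H_0$, and let $Z_0=H_0^{-1/2}a\bar Y$. Then (C.3) holds with $D_0=H_0^{1/2}$, $\lambda_0=1$ and $\|\beta_0\|\le\tau$.

**Adding probes.** Let $H=\sum_iD_i^\top D_i$, summed over the current probes. The set $\mathcal X=H^{-1/2}\mathcal B$ has diameter at most $2\sqrt d$, since $H\succeq H_0$. If it contains a $1$-net of at most $e^{k/2}$ points, stop. This net defines $\mathcal B'$ and $f$, with $\|a-f(a)\|_{H^{-1}}\le1$.

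Otherwise, take $\varrho,S,h,m_i,\lambda_i$ from Lemma 6.3 and run Algorithm 1. Abort if $\operatorname{rank}P<m_i/2$. If the rank is large enough, add the probe $Z_i=w\bar Y/\varrho$, sampled from the returned design.

The point $x=H^{-1/2}a/\varrho$ has mean reward $x^\top(\varrho H^{1/2}\theta)$. So (6.1) and (6.2) give (C.3) with $D_i=PH^{1/2}$ and $\beta_i=\beta/\varrho$. By Lemma 6.2, conditionally on the earlier runs,

$$\mathbb E\|\beta_i\|^2\le C\ell m_i\epsilon^2. \tag{C.4}$$

**The construction ends quickly.** Adding probe $i$ replaces $H$ by $H^{1/2}(I+P)H^{1/2}$. This multiplies $\det H$ by at least $2^{m_i/2}$.

On the other hand, $P\preceq\Sigma/\lambda_i$, and $H^{1/2}\Sigma H^{1/2}\preceq\mathbb E[aa^\top]$ under the design. By (F2),

$$\operatorname{tr}(H_0^{-1}D_i^\top D_i)\le d/\lambda_i=512\,\ell m_id.$$

Let $M$ be the sum of the $m_i$ over the added probes. The AM–GM inequality gives

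$$\frac{\log2}2M\le\log\frac{\det H}{\det H_0}\le d\log(1+512\,\ell M).$$

Thus $M\le Cd\ell$ on every sample path. The bound remains valid if we include an aborted run, since $m_i\le2d$.

In particular, the probability of aborting is at most $Cd\ell e^{-k/2}$. Each $m_i$ is determined before its run, so summing (C.4) gives

$$\mathbb E\sum_{i\ge0}\|\beta_i\|^2\le\tau^2+Cd\ell^2\epsilon^2\le Cd\ell^2\epsilon^2.$$

By Markov's inequality, with probability at least $1-\ell^{-2}$,

$$\Big(\sum_{i\ge0}\|\beta_i\|^2\Big)^{1/2}\le C\ell^2\sqrt d\,\epsilon. \tag{C.5}$$

**Estimating the differences.** Condition on the probes. A *batch* averages $\lceil V/(\lambda_id\epsilon^2)\rceil$ fresh copies of each $Z_i$ into $\bar Z_i$, and forms

$$\hat\theta=H^{-1}\sum_iD_i^\top\bar Z_i.$$

For $v=a-f(a)$, put $y_i=D_iH^{-1}v$. Then $\sum_i\|y_i\|^2=v^\top H^{-1}v\le1$, and

$$v^\top(\hat\theta-\theta)=\sum_iy_i^\top\beta_i+\sum_iy_i^\top(\bar Z_i-\mathbb EZ_i).$$

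The first sum is bounded by (C.5). The second has mean zero and variance at most $d\epsilon^2$, so it is at most $2\sqrt d\,\epsilon$ in absolute value with probability at least $3/4$.

For each $a$, take the median of $v^\top\hat\theta$ over $\lceil16k\rceil$ batches. By Hoeffding's inequality and a union bound, all medians have the claimed accuracy, apart from an additional failure probability $e^{-k}$. The three failure probabilities sum to at most $2\ell^{-2}$.

**Counting pulls.** By Lemmas 6.1 and 6.3, the expected cost of all bias tests is at most

$$\frac{C\ell^5L^4\cdot d\ell}k\cdot\frac{C_p\ell\,\epsilon^{-q}}L\le C_p\ell^7\sqrt d\,\epsilon^{-q}.$$

Each ratio $V/(\lambda_id\epsilon^2)$ is at least one, and $\sum_i1/\lambda_i\le Cd\ell^2$. All batches together therefore cost at most

$$\frac{Ck\ell^2V}{\epsilon^2}\le C_p\ell^2kL^{2-q}\epsilon^{-q}\le C_p\ell^2\sqrt d\,(k/\sqrt d)^{(5-q)/3}\epsilon^{-q}.$$

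Adding the two costs proves the lemma. □
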